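\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\Exp}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cFd}{\mathcal F_{\rm d}}
\newcommand{\cFcov}{\mathcal F_{\rm cov}}
\newcommand{\leF}{\le_{\mathcal F}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{On Monotone Rate Equations and the Stochastic Orders Propagated by Reaction Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic reaction network propagates an order if ordered initial laws remain ordered. It has been asked whether a well-chosen class of test functions would make this property available to many more networks than the increasing functions do. We study this question for irreducible mass-action networks in which reactions of order two or more do not create mass. We allow every translation-invariant class that gives a strict inequality, for some polynomially bounded observable, between two laws with the same conserved quantities. It is shown that if a nonlinear network propagates such a class for an open set of rate constants and all volumes, then its deterministic rate equation is monotone with respect to a proper cone. Conversely, if no reaction consumes more than one molecule of any species, monotonicity for all rate constants lifts to a pathwise order for the master equation. Under this condition, a network therefore propagates some such class for all rate constants if and only if it is first-order or its rate equation is monotone for all rate constants with respect to one proper cone. For classes that are also invariant under scaling, an exact criterion is obtained without the condition on consumption. For fully open reactors, translation invariance can be dropped.
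\end{abstract}

\section{Introduction}

Monotone systems are among the few nonlinear systems whose response to changes of initial states and inputs can be predicted without knowing the parameters~\cite{AS}. This is valuable in biochemistry, and much is known about reaction networks whose rate equations are monotone with respect to a cone~\cite{ADS,Banaji,Duvall}. At low copy numbers the rate equation has to be replaced by the Chemical Master Equation (CME), and monotonicity by the propagation of a stochastic order.

There are many stochastic orders to choose from. Any class $\cF$ of test functions defines one, and the increasing, convex, increasing convex, supermodular and Laplace transform orders all arise in this way~\cite{MS}. Conditions under which a Markov process propagates a \emph{given} order can be found in~\cite{Massey,HP,BR,KS}. For reaction networks, Campos et al.~\cite{Campos} and Cappelletti, Cuniberti and Siri~\cite{CCS} obtained sufficient conditions for pathwise comparison, chiefly in orders defined by a matrix.

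Sootla~\cite{Sootla} studied the link between deterministic monotonicity and order propagation. Working with the linear noise approximation, he found the increasing order too restrictive and proposed the increasing convex order for unimolecular networks. He closed by asking which class of functions would induce a useful order for a larger family of networks. Criteria for a fixed order cannot settle this question, since it ranges over all classes at once. We know of no earlier result that does so.

In this paper the question is treated for the CME itself. The networks have mass-action kinetics, are irreducible, and do not create mass in reactions of order two or more. The class $\cF$ is assumed to be translation invariant and \emph{informative}, which means that it strictly compares some polynomially bounded observable between two laws with the same conserved quantities. Nothing else is assumed about its form. In particular, it need not be described by differential inequalities, and no two point masses need be comparable.

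Our main result, Theorem~\ref{thm:main}, says that a nonlinear network can propagate such a class, on an open set of rate constants and at all volumes, only if its rate equation is monotone with respect to a proper cone. The cone is constructed from the order. In the other direction, Theorem~\ref{thm:lift} lifts monotonicity for all rate constants to a pathwise order, provided that no reaction consumes more than one molecule of any species. For such networks the two results give a complete answer (Theorem~\ref{thm:class}). First-order networks propagate the comparison of covariances, monotone networks propagate an increasing order, and no other network propagates an informative class for all rate constants. Section~\ref{s:rem} removes the condition on consumption for classes that do not depend on the choice of units, and removes translation invariance for fully open reactors. It follows, for example, that an irreducible open reactor containing a binding reaction $X_1+X_2\to X_3$ has no nontrivial class of polynomially bounded test functions that is propagated for all rate constants.

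{\it Notation.} Let $\N=\{0,1,\dots\}$, let $e_i$ be the unit vectors, and let $|x|=\sum_i|x_i|$. We write $x\succeq y$ and $x\gg y$ for the weak and the strict componentwise inequality. Cones $K\subset\R^n$ are closed and convex, and $K^*$ is the dual cone. A cone is pointed if $K\cap(-K)=\{0\}$, and it is \emph{proper in} a subspace $V$ if it is pointed and $K-K=V$. We put $\Delta_sg(x)=g(x+s)-g(x)$ and $\partial_sg=s^T\nabla g$. For a signed measure $c$ on $\Z^n$ we put $\langle c,g\rangle=\sum_xc(x)g(x)$, $\bar c=\sum_xc(x)$ and $m(c)=\sum_xc(x)x$. It has \emph{exponential tails} if $\sum_x|c(x)|e^{\varepsilon|x|}<\infty$ for some $\varepsilon>0$. The letter $C$ stands for constants that may change from line to line.

\section{Preliminaries}

\subsubsection{Monotone Rate Equations}
A network has species $1,\dots,n$ and reactions $r=1,\dots,R$. Reaction $r$ has a reactant vector $y_r\in\N^n$ and a nonzero jump $s_r\in\Z^n$ with $y_r+s_r\succeq0$. Its order is $|y_r|$, and $i$ is a \emph{reactant} of $r$ if $y_{ri}\ge1$. Throughout the paper we assume that there is a vector of masses $w\in\N^n$, $w\gg0$, with
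\begin{equation}\label{eq:mass}
w^Ts_r\le0\quad\text{whenever }|y_r|\ge2 .
\end{equation}
Inflows and first-order production are unrestricted. Let $V$ be the span of the jumps $s_r$ with $y_r\ne0$. In the absence of inflows, $V$ is the stoichiometric subspace.

\begin{defn}
A network is \emph{first-order} if $|y_r|\le1$ for all $r$, and \emph{nonlinear} otherwise. It has \emph{unit consumption} if $s_{ri}\ge-1$ for all $r$ and $i$. Draw an arc $i\to j$ if some reaction $r$ has reactant $i$ and $s_{rj}\neq0$. The network is \emph{irreducible} if for all $i,j$ there is a directed path of positive length from $i$ to $j$.
\end{defn}

Unit consumption allows binding, catalysis and autocatalysis, and excludes homodimerisation. For rate constants $k\in\R^R_{\ge0}$, the rate equation is
\begin{equation}\label{eq:ode}
\dot\xi=f(\xi)=\sum_rk_r\,\xi^{y_r}s_r,\qquad \xi\succeq0 .
\end{equation}
By~\eqref{eq:mass} its flow $\phi_t$ is defined for all $t\ge0$. Let $J(\xi)$ and $\Phi_t(\xi)$ be the Jacobians of $f$ and $\phi_t$. The equation is \emph{$K$-monotone} if $\xi'-\xi\in K$ implies $\phi_t(\xi')-\phi_t(\xi)\in K$ for all $t\ge0$. The following facts are known in essence (see~\cite{SV} for the first and~\cite{Duvall} for the second).

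\begin{prop}\label{prop:det}
Let $K$ be a cone.
\begin{enumerate}
\item For fixed $k$, $K$-monotonicity is equivalent to $\Phi_t(\xi)K\subset K$ for all $t\ge0$, $\xi\gg0$. It is also equivalent to the Kamke condition: $\ell^TJ(\xi)d\ge0$ whenever $\xi\gg0$, $d\in K$, $\ell\in K^*$ and $\ell^Td=0$.
\item The equation is $K$-monotone for all $k$ if and only if, for every reaction $r$, every reactant $i$ of $r$ and some $\tau>0$,
\begin{equation}\label{eq:tau}
(I+\tau s_re_i^T)K\subset K .
\end{equation}
In this case~\eqref{eq:tau} holds for all $\tau\ge0$ with $\tau s_{ri}\ge-1$.
\end{enumerate}
\end{prop}
\begin{proof}
The first equivalence in 1) follows by differentiating in $\xi$ and by integrating along segments. The second is Nagumo's invariance theorem applied to the variational equation.

For 2), keep only reaction $r$. The Kamke condition becomes $(\ell^Ts_r)\sum_jy_{rj}d_j/\xi_j\ge0$, and $\xi_i\to0$ gives $(\ell^Ts_r)d_i\ge0$. Hence $K$ is invariant under $\exp(ts_re_i^T)=I+\tau s_re_i^T$, where $\tau=\int_0^te^{us_{ri}}du$. As $K$ is closed, this gives the stated range of $\tau$. Conversely, \eqref{eq:tau} implies the Kamke condition for $s_re_i^T$, and $J(\xi)$ is a nonnegative combination of these matrices.
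\end{proof}

\subsubsection{Master Equations Propagating Orders}
In volume $N\in\{1,2,\dots\}$, the molecule counts form a Markov process $X_t$ on $\N^n$ which jumps by $s_r$ at the rate
\[
\lambda_r(x)=k_rN^{1-|y_r|}v_r(x),\qquad v_r(x)=\prod_ix_i(x_i-1)\cdots(x_i-y_{ri}+1).
\]
Its semigroup is $P_t$. For $N=1$ its generator is $\sum_rk_rL_r$, where $L_r=v_r\Delta_{s_r}$. We construct the process from independent unit Poisson point processes on $[0,\infty)^2$, one for each reaction: at a point $(t,u)$ of the $r$-th process, the state $x$ moves to $x+s_r$ if $u<\lambda_r(x)$. Using the same points for all initial states gives the \emph{common coupling}.

We need one estimate. By~\eqref{eq:mass}, $Z=N+w^TX$ increases only through reactions of order at most one. It does so by at most a constant $b\ge1$, and at a total rate of at most $CZ$. Hence $\sup_{u\le t}Z_u\le bY_t$, where $Y$ is a Yule process started at $Z_0$ whose birth rate per individual does not depend on $N$. The variable $Y_t$ is a sum of $Z_0$ independent geometric variables. So for given $k$ and $t$ there are $\theta_0>0$ and $C$, independent of $N$ and $x$, such that
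\begin{equation}\label{eq:exp}
\Exp_x\exp\Bigl(\theta\sup_{u\le t}|X_u|\Bigr)\le\exp\bigl(C\theta(N+|x|)\bigr),\qquad0\le\theta\le\theta_0 .
\end{equation}
In particular, the process does not explode, and $\Exp_x\sup_{u\le t}|X_u|^p\le C_p(N+|x|)^p$. Thus $P_t$ preserves exponential tails and polynomial growth, and Dynkin's formula holds for polynomially bounded functions. We will also use Kurtz's law of large numbers~\cite{Kurtz}: if $X_0/N\to\xi$, then $\sup_{u\le t}|X_u/N-\phi_u(\xi)|\to0$ in probability as $N\to\infty$.

From now on a \emph{law} is a probability measure on $\N^n$ with exponential tails.

\begin{defn}\label{def:prop}
Let $\cF$ be a set of functions that are polynomially bounded on $\N^n$. For laws $\mu,\nu$ we write $\mu\leF\nu$ if $\langle\mu,g\rangle\le\langle\nu,g\rangle$ for all $g\in\cF$. The process \emph{propagates} $\cF$ if $\mu\leF\nu$ implies $\mu P_t\leF\nu P_t$ for all $t\ge0$.
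\end{defn}

The requirement $P_t\cF\subset\cF$ of~\cite{Sootla} implies propagation in this sense, so our necessary conditions apply to it as well. The phrase ``for all rate constants'' means for all $k\in\R^R_{\ge0}$. The volume can then be absorbed into $k$.

\begin{defn}\label{def:class}
A \emph{class} is a set $\cF$ of functions on $\Z^n$, polynomially bounded on $\N^n$, such that $g(\cdot+a)\in\cF$ for all $g\in\cF$ and $a\in\Z^n$. Two laws are \emph{balanced} if they give the same mass to each coset of $V$. A class is \emph{informative} if there are balanced laws $\mu\leF\nu$ and a function $g\in\cF$, polynomially bounded on $\Z^n$, with $\langle\mu,g\rangle<\langle\nu,g\rangle$.
\end{defn}

All the orders named in the introduction are generated by classes. For the Laplace transform order one may adjoin the coordinate functions and their translates, which does not change the order. Balance says that the conserved quantities have the same distribution, and it is automatic if $V=\R^n$. Some condition of this kind is needed. Indeed, if $u^Ts_r=0$ for all $r$, the functions $u^Tx+h(x)+\text{const}$ with $|h|\le1$ form a class that is propagated whatever the reactions are.

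Two classes play a special role. The class $\cFd(K)$ consists of the continuous, polynomially bounded functions on $\R^n$ that are $K$-increasing, that is, $g(x+d)\ge g(x)$ for $d\in K$. The class $\cFcov$ consists of the convex polynomials of degree at most two. It orders two laws when their means are equal and the difference of their covariance matrices is positive semidefinite.

\section{Monotonicity and Propagation of the Increasing Order}

We begin with the constructive direction. Irreducibility is not needed in this section.

\begin{thm}\label{thm:lift}
Let $K$ be a cone. The following statements are equivalent:
\begin{enumerate}
\item For every $d\in K\cap\Z^n$, every reaction $r$ and every reactant $i$ of $r$, we have $d+\sgn(d_i)s_r\in K$.
\item For all rate constants, $X_0'-X_0\in K$ implies $X_t'-X_t\in K$ for all $t$ under the common coupling.
\item The network propagates $\cFd(K)$ for all rate constants.
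\item For all rate constants, $x'-x\in K$ implies $\Exp_{x'}X_t-\Exp_xX_t\in K$ for all $t$.
\end{enumerate}
If $K-K$ has a basis of integer vectors, these statements imply that~\eqref{eq:ode} is $K$-monotone for all $k$. If the network has unit consumption, they are implied by it.
\end{thm}
\begin{proof}
1) $\Rightarrow$ 2). This step is an instance of the coupling criteria in~\cite{Campos,CCS}. Let $d=x'-x\in K$. If reaction $r$ fires at $x'$ but not at $x$, then $v_r(x')>v_r(x)$. So $d_i>0$ for some reactant $i$, and the new difference $d+s_r$ is in $K$. If it fires only at $x$, then $d_i<0$ for some reactant $i$, and $d-s_r\in K$. In the remaining cases $d$ does not change.

2) $\Rightarrow$ 3). For $g\in\cFd(K)$, the function $h=P_tg$ is $K$-increasing on $\N^n$. Each set $A=\{h>\alpha\}$ is an increasing union of sets $(F+K)\cap\N^n$ with $F$ finite. The indicator of $F+K$ is the limit as $j\to\infty$ of the functions $(1-j\operatorname{dist}(\cdot,F+K))^+\in\cFd(K)$. Hence ordered laws satisfy $\mu(A)\le\nu(A)$, and integration over $\alpha$ gives $\langle\mu,h\rangle\le\langle\nu,h\rangle$.

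3) $\Rightarrow$ 4). Apply 3) to two point masses and to the functions $\ell^Tx$, $\ell\in K^*$.

4) $\Rightarrow$ 1). Keep only reaction $r$, and let $d_i\ge1$. Choose $x\in\N^n$ with $x_i=y_{ri}-1$ and with the other coordinates so large that $x+d\succeq y_r$. The process started at $x$ never moves, while the one started at $x+d$ eventually fires at least once. So $d+\theta_ts_r\in K$, where the expected number of firings $\theta_t$ has a limit in $[1,\infty]$. As $K$ is closed and convex, $d+s_r\in K$. If $d_i\le-1$, exchange the roles of the two initial states.

Assume 1), and put $\tau=1/\max(1,|s_{ri}|)$. If $d\in K\cap\Z^n$ and $\tau|d_i|$ is an integer, we can apply 1) that many times, because the $i$-th coordinate keeps its sign before each step. This gives $d+\tau d_is_r\in K$. By scaling, the same holds for all rational $d\in K$. These are dense in $K$ when $K-K$ has an integer basis, so~\eqref{eq:tau} follows.

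Conversely, for a monotone equation with unit consumption, \eqref{eq:tau} holds for all $\tau\in[0,1]$. Taking $\tau=1/|d_i|$ when $d_i\ne0$ gives 1).
\end{proof}

The proof of 1) $\Rightarrow$ 2) also allows the upper process to use a larger $k_r$ if $s_r\in K$, and a smaller one if $-s_r\in K$. This is the stochastic form of monotonicity with respect to inputs~\cite{AS}.

\section{Networks Propagating Translation-Invariant Orders}

Throughout this section $U\subset\R^R_{>0}$ is a nonempty open set of rate constants. It may be arbitrarily small.

\begin{thm}\label{thm:main}
Consider an irreducible nonlinear network. Suppose that it propagates an informative class $\cF$ for all $k\in U$ and all volumes $N$. Let $K$ be the cone generated by the vectors $m(\nu)-m(\mu)$ over all balanced laws $\mu\leF\nu$. Then $K$ is proper in $V$, and the rate equation~\eqref{eq:ode} is $K$-monotone for every $k\in U$.
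\end{thm}

The difficulty is that $K$ could a priori be $\{0\}$, as it is for the convex order, or all of $V$. In either case $K$-monotonicity would say nothing. Lemma~\ref{lem:closure} will exclude the first possibility and Lemma~\ref{lem:average} the second.

Let $\cC_0$ be the set of signed measures $c$ on $\N^n$ with exponential tails such that $\bar c=0$ and $\langle c,g\rangle\ge0$ for all $g\in\cF$. Its nonzero elements are the positive multiples of the differences $\nu-\mu$ of distinct ordered laws. Let $\cC\subset\cC_0$ consist of the measures with zero mass on each coset of $V$. Then $K$ is the closure of $m(\cC)$, and $K\subset V$.

Both $\cC_0$ and $\cC$ are closed under addition, multiplication by positive numbers and shifts by $\N^n$. Both are invariant under $c\mapsto cP_t$ whenever $\cF$ is propagated. For $\cC$ this uses the fact that the coset of $X_t$ changes only through inflows, whose rates do not depend on the state.

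It is well known that the moment equations of a nonlinear network do not close (see, e.g., \cite{BDP}). We need the following stronger statement, in which the space $W$ may be infinite-dimensional.

\begin{lem}\label{lem:closure}
Let the network be irreducible and nonlinear. Let $W$ be a linear space of polynomials that contains the affine functions and is invariant under $\Delta_{e_1},\dots,\Delta_{e_n}$ and $L_1,\dots,L_R$. Then $W$ contains all polynomials.
\end{lem}
\begin{proof}
On polynomials, the inverse of the shift $I+\Delta_{e_i}$ is the terminating series $\sum_j(-\Delta_{e_i})^j$. So $W$ is invariant under all lattice shifts. For each $r$, the space of polynomials $v$ with $v\Delta_{s_r}W\subset W$ is therefore shift invariant too. It contains $v_r$, and hence all iterated differences of $v_r$. These span the monomials $x^\alpha$ with $\alpha\preceq y_r$, so
\begin{equation}\label{eq:mono}
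x^\alpha\Delta_{s_r}W\subset W\qquad\text{for all }\alpha\in\N^n,\ \alpha\preceq y_r .
\end{equation}

Suppose that $W$ contains all polynomials of degree less than $q$, where $q\ge2$. Let $Q$ be the space of quadratic forms $p$ such that $ph\in W$ for every form $h$ of degree $q-2$. By induction on $q$, it suffices to prove that $Q$ contains all quadratic forms.

\emph{Step 1: $Q$ contains a monomial.} Choose $r,a,b$ with $e_a+e_b\preceq y_r$, where $a=b$ is allowed. Any form $h$ of degree $q-2$ equals $\partial_{s_r}H$ for a form $H$ of degree $q-1$, and $H\in W$. By~\eqref{eq:mono}, $x_ax_b\Delta_{s_r}H\in W$. This polynomial differs from $x_ax_bh$ by terms of degree less than $q$. Hence $x_ax_b\in Q$.

\emph{Step 2: $Q$ is invariant under $T=x_i\partial_{s_r}$ whenever $i$ is a reactant of $r$.} Let $p\in Q$. By~\eqref{eq:mono}, $x_i\Delta_{s_r}(ph)\in W$, and dropping terms of lower degree gives $T(ph)\in W$. Since $Th$ is a form of degree $q-2$, also $p\,Th\in W$. Hence $(Tp)h\in W$.

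\emph{Step 3: propagation along arcs.} Writing $s=s_r$, we have for any $a,b$
\[
T(x_ax_b)=x_i(s_ax_b+s_bx_a),\qquad(T^2-s_iT)(x_ax_b)=2s_as_b\,x_i^2 .
\]
Let $x_ax_b\in Q$, and let $r$ be a reaction that gives an arc $i\to a$, so that $s_a\ne0$. Then
\begin{equation}\label{eq:rules}
s_b=0\ \Rightarrow\ x_ix_b\in Q,\qquad\qquad s_b\ne0\ \Rightarrow\ x_i^2\in Q .
\end{equation}
Start with the monomial of Step 1, and follow a path from $b$ to $a$ backwards. Either the second rule applies at some arc, or we arrive at $x_b^2$. In both cases $Q$ contains a square.

If $x_a^2\in Q$ and $i\to a$, the two identities give $x_ix_a\in Q$ and $x_i^2\in Q$. By irreducibility, $Q$ contains all squares, and it contains $x_ix_a$ for every arc $i\to a$.

Finally, fix $b$ and consider the set of indices $a$ with $x_ax_b\in Q$. It contains $b$. If it contains $a$ and $i\to a$, then it contains $i$: either the first rule in~\eqref{eq:rules} applies, or $s_b\ne0$ and $i\to b$ is an arc. By irreducibility it contains every index.
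\end{proof}

The next lemma recovers the variational equation from the effect of adding a bounded number of molecules to a large system.

\begin{lem}\label{lem:lin}
Fix $k$, $t$ and $\xi\gg0$, and let $a_N=\lfloor N\xi\rfloor$. For the process in volume $N$ and $x\in\N^n$, put $G_N(x)=\Exp_{a_N+x}X_t-\Exp_{a_N}X_t$. Then $|G_N(x)|\le C(1+|x|)$ uniformly in $N$, and $G_N(x)\to\Phi_t(\xi)x$ as $N\to\infty$.
\end{lem}
\begin{proof}
For $|x|>N$ the bound follows from~\eqref{eq:exp}. Let $|x|\le N$. Run $X$ from $a_N$ and $X'$ from $a_N+x$ under the common coupling, and put $D=X'-X$. Let $\sigma$ be the first time at which $|X|$ or $|X'|$ exceeds $MN$. By~\eqref{eq:exp} we can fix $M$ so that $\mathbb P(\sigma\le t)\le2e^{-N}$. The Cauchy--Schwarz inequality then gives
\[
G_N(x)=\Exp D_{t\wedge\sigma}+O(Ne^{-N/2}).
\]
Before $\sigma$, reaction $r$ changes $D$ by $\pm s_r$ at the rate $|\lambda_r(X')-\lambda_r(X)|\le C|D|$. As $D$ is an integer vector, the drift of $|D|^2$ is at most $C|D|^2$. Hence $\Exp|D_{u\wedge\sigma}|^2\le C|x|^2$ for $u\le t$, which proves the bound.

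Now fix $x$. Before $\sigma$, the drift of $D$ is
\[
\sum_rs_r\bigl(\lambda_r(X')-\lambda_r(X)\bigr)=J(X/N)D+O(|D|^2/N).
\]
By Kurtz's theorem, $\mathbf 1_{\{u<\sigma\}}J(X_u/N)\to J(\phi_u(\xi))$ in probability, and these matrices are bounded. Using the second moment bound again, we find that $z_N(u)=\Exp D_{u\wedge\sigma}$ satisfies
\[
z_N(u)=x+\int_0^uJ(\phi_{u'}(\xi))\,z_N(u')\,du'+o(1)
\]
uniformly in $u\le t$. Gronwall's inequality gives $z_N(t)\to\Phi_t(\xi)x$.
\end{proof}

\begin{lem}\label{lem:sub}
Let the network be irreducible, and let~\eqref{eq:ode} be $K$-monotone for all $k\in U$, where $K\ne\{0\}$ is any cone. Then $V\subset K-K$, and $K$ is pointed unless $V\subset K$.
\end{lem}
\begin{proof}
The subspaces $K-K$ and $K\cap(-K)$ are invariant under $\Phi_t(\xi)$, and hence under $J(\xi)$. It suffices to show that a nonzero subspace $H$ with this invariance contains $V$. Since $J$ is linear in $k$ and $U$ is open, $H$ is invariant under each matrix $s_r(\nabla\xi^{y_r})^T$. Suppose that $d\in H$, $d_i\ne0$, and $i$ is a reactant of $r$. Then $(\nabla\xi^{y_r})^Td\ne0$ for a suitable $\xi\gg0$, so $s_r\in H$. Thus the set of coordinates that do not vanish on $H$ is closed under following arcs. By irreducibility it contains every coordinate, so $s_r\in H$ whenever $y_r\ne0$.
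\end{proof}

\begin{prop}\label{prop:means}
Let an irreducible nonlinear network propagate a class $\cF$ for all $k\in U$ and all $N$. Let $\cD$ be either $\cC_0$ or $\cC$, and let $K_\cD$ be the closure of $m(\cD)$. If $\cD\ne\{0\}$, then $K_\cD\ne\{0\}$ and~\eqref{eq:ode} is $K_\cD$-monotone for all $k\in U$.
\end{prop}
\begin{proof}
Let $W$ be the space of polynomials $p$ with $\langle c,p\rangle=0$ for all $c\in\cD$. It contains the constants. It is invariant under each $\Delta_{e_i}$, because $\cD$ is invariant under shifts. For $p\in W$ and $c\in\cD$ we have $\langle c,P_tp\rangle=0$. Differentiating at $t=0$ with $N=1$ gives $\sum_rk_r\langle c,L_rp\rangle=0$ on $U$. Hence $L_rW\subset W$ for each $r$.

A nonzero measure with exponential tails has a nonzero moment, so $W$ does not contain all polynomials. By Lemma~\ref{lem:closure} it misses a linear function. This means that $K_\cD\ne\{0\}$.

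Let $c\in\cD$ and $k\in U$. Shift $c$ by $a_N$ and apply $P_t$ in volume $N$. The result is in $\cD$, and since $\bar c=0$ its mean is $\sum_xc(x)G_N(x)$. By Lemma~\ref{lem:lin} and dominated convergence, this tends to $\Phi_t(\xi)m(c)$. So $\Phi_t(\xi)K_\cD\subset K_\cD$, and Proposition~\ref{prop:det} applies.
\end{proof}

In particular, such a network never propagates a nontrivial order that forces equal means, such as the convex, directionally convex or supermodular order.

The last lemma is a property of translation-invariant orders and does not involve the dynamics. Its proof averages against a slowly varying weight, an idea related to the use of large independent noise in~\cite{PST}.

\begin{lem}\label{lem:average}
If $\cF$ is informative, then $m(\cC)$ is not dense in $V$.
\end{lem}
\begin{proof}
Let $\cA$ be the commutative convolution algebra of signed measures on $\Z^n$ with exponential tails. Let $b_1,\dots,b_\rho$ be a basis of the lattice $\Lambda=V\cap\Z^n$, and put $\beta_l=\delta_{b_l}-\delta_0$. We claim that every $c\in\cC$ can be written as
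\begin{equation}\label{eq:dec}
c=\sum_lq_l*\beta_l\quad\text{with }q_l\in\cA,\qquad\text{and then}\qquad m(c)=\sum_l\bar q_l\,b_l .
\end{equation}
Indeed, $\Lambda$ is a direct summand of $\Z^n$. Let $\pi$ be the projection along $\Lambda$ onto a complement. Since $c$ has zero mass on each coset, $c=\sum_xc(x)(\delta_x-\delta_{\pi x})$. Each $\delta_x-\delta_{\pi x}$ telescopes into $O(|x|)$ terms $\pm\delta_z*\beta_l$ with $|z|=O(|x|)$. This proves the claim.

Choose $c_0\in\cC$ and $g\in\cF$ with $\langle c_0,g\rangle>0$ and $|g(x)|\le C(1+|x|)^{\kappa-n-1}$ on $\Z^n$. For $\varepsilon>0$ define a linear functional on $\cA$ by
\[
A_\varepsilon(c)=\sum_{a\in\Z^n}\omega(a)\,\langle c,g(\cdot+a)\rangle,\qquad\omega(a)=(1+\varepsilon|a|)^{-\kappa}.
\]
The series converges absolutely, and for $c\in\cC$ all its terms are nonnegative. The ratio $\omega(a-z)/\omega(a)$ lies between $(1+\varepsilon|z|)^{-\kappa}$ and $(1+\varepsilon|z|)^{\kappa}$. Hence, for $c\in\cC$ and $q\in\cA$,
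\begin{equation}\label{eq:avg}
\bigl|A_\varepsilon(q*c)-\bar q\,A_\varepsilon(c)\bigr|\le A_\varepsilon(c)\sum_z|q(z)|\bigl((1+\varepsilon|z|)^\kappa-1\bigr)=o(1)\,A_\varepsilon(c)
\end{equation}
as $\varepsilon\to0$.

Suppose that $m(\cC)$ is dense in $V$. Being convex, it then equals $V$. Choose $c_1,\dots,c_\rho\in\cC$ with $m(c_j)=b_j$. Choose also $c'\in\cC$ so that
\[
u=c_0+c_1+\dots+c_\rho+c'\in\cC
\]
has $m(u)=0$. Then $A_\varepsilon(u)\ge\langle c_0,g\rangle>0$ and $A_\varepsilon(u)\ge A_\varepsilon(c_j)\ge0$.

By~\eqref{eq:dec}, $c_j=\sum_lq_{jl}*\beta_l$, where $(\bar q_{jl})$ is the identity matrix. Likewise $u=\sum_lp_l*\beta_l$, where all $\bar p_l=0$. Let $\gamma\in\cA$ be the determinant of the matrix $(q_{jl})$. The map $q\mapsto\bar q$ is an algebra homomorphism, so $\bar\gamma=1$. By Cramer's rule, each $\gamma*\beta_l$ is a combination of $c_1,\dots,c_\rho$ with coefficients in $\cA$. Therefore
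\[
\gamma*u=\sum_jh_j*c_j,\qquad h_j\in\cA,\quad\bar h_j=0 .
\]
Apply $A_\varepsilon$ to both sides and use~\eqref{eq:avg}. We obtain
\[
(1+o(1))A_\varepsilon(u)=\sum_jo(1)A_\varepsilon(c_j)=o(1)A_\varepsilon(u),
\]
which contradicts $A_\varepsilon(u)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
As $\cF$ is informative, $\cC\ne\{0\}$. By Proposition~\ref{prop:means}, $K\neq\{0\}$ and the rate equation is $K$-monotone on $U$. We have $K\subset V$, and $K\ne V$ by Lemma~\ref{lem:average}. Lemma~\ref{lem:sub} now shows that $K-K=V$ and that $K$ is pointed.
\end{proof}

Theorem~\ref{thm:main} turns deterministic obstructions into stochastic ones. For instance, suppose that for some $k\in U$ there is a positive equilibrium at which none of the rightmost eigenvalues of $J|_V$ is real. By the Perron--Frobenius theorem for cones~\cite{SV}, the equation is not monotone with respect to any cone proper in $V$. So no informative class is propagated for all $k\in U$ and all $N$.

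Combining the two directions gives the classification.

\begin{thm}\label{thm:class}
Consider an irreducible network with unit consumption. The following statements are equivalent:
\begin{enumerate}
\item There is an informative class that the network propagates for all rate constants.
\item The network is first-order, or there is a cone $K$, proper in $V$, such that~\eqref{eq:ode} is $K$-monotone for all $k$.
\item The network propagates $\cFcov$ for all rate constants, or there is a cone $K$, proper in $V$, such that it propagates $\cFd(K)$ for all rate constants.
\end{enumerate}
The implications 3) $\Rightarrow$ 1) $\Rightarrow$ 2) do not require unit consumption.
\end{thm}
\begin{proof}
1) $\Rightarrow$ 2). If the network is nonlinear, apply Theorem~\ref{thm:main} with $U=\R^R_{>0}$. Monotonicity extends to all $k$ by continuity.

2) $\Rightarrow$ 3). In the monotone case apply Theorem~\ref{thm:lift}. In the first-order case $J$ is constant. The generator preserves polynomials of degree at most two, and acts on their quadratic parts by $p\mapsto(\nabla p)^TJx$. So $P_tp(x)$ differs from $p(e^{tJ}x)$ by an affine function, and $P_t$ preserves $\cFcov$.

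3) $\Rightarrow$ 1). Irreducibility gives $V\neq\{0\}$. For nonzero $s\in V\cap\Z^n$ and large $x$, the class $\cFcov$ orders $\delta_x$ below $(\delta_{x+s}+\delta_{x-s})/2$, strictly for the function $z\mapsto z^Tz$. A cone $K$ proper in $V$ contains a nonzero integer vector $d$. Then $\cFd(K)$ orders $\delta_x$ below $\delta_{x+d}$, strictly for a linear function. So both classes are informative.
\end{proof}

The class $\cFcov$ gives the comparison of means and covariances that was sought in~\cite{Sootla} for unimolecular networks. We do not use the stronger assertion made there, that the linear noise approximation of such networks preserves all increasing convex functions. For a single degradation reaction started at $x_0$ with zero fluctuation, the expected positive part of the fluctuation is proportional to $\sqrt{x_0}$, which is not convex.

\begin{exmp}\label{ex:comp}
Consider $p$ ligands competing for one receptor,
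\[
E+S_j\rightleftharpoons C_j,\qquad j=1,\dots,p .
\]
The network is irreducible and nonlinear, and it has unit consumption. Use the coordinates $z_j=d_{C_j}$ on $V$. Each map $I+s_re_i^T$ changes a single coordinate, either by $z_j\mapsto0$ or by $z_j\mapsto-\sum_{l\ne j}z_l$.

For $p=2$ these maps preserve the quadrant $z_1\ge0\ge z_2$. So the CME preserves the corresponding order pathwise, for all rate constants.

Let $p\ge3$. A nonzero invariant cone contains $e_j$ or $-e_j$ for some $j$. If it contains $\pm e_j$, it contains $\mp e_l$ for every $l\ne j$. Passing through three indices shows that it is not pointed. So with three ligands no informative class is propagated for all rate constants.

Comparisons between different totals are another matter. For every $p$, the cone $\{d:\ d_E\ge0,\ d_{C_j}=-d_{S_j}\ge0\ \forall j\}$ satisfies statement 1) of Theorem~\ref{thm:lift}. Adding receptor therefore increases all complexes pathwise.
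\end{exmp}

\begin{exmp}\label{ex:dimer}
Unit consumption cannot be omitted from Theorem~\ref{thm:class}. The network $2X\to\varnothing$, $X\to\varnothing$ has a scalar, and hence monotone, rate equation. Suppose that it propagates an informative class for all rate constants. By Theorem~\ref{thm:main}, $m(c)$ has the same weak sign for all $c\in\cC$. Running the first reaction to completion shows that the same is true of $\langle c,x\bmod2\rangle$. A shift by one reverses the sign of this quantity, so $\langle c,(-1)^x\rangle=0$ on $\cC$. Running the second reaction now gives $\langle c,(1-2e^{-t})^x\rangle=0$ for all $t\ge0$. Hence $\cC=\{0\}$, a contradiction.
\end{exmp}

\section{Remarks on Scale-Free Classes and Open Reactors}\label{s:rem}

\subsection{Classes Independent of the Units}
Call a class \emph{scale-free} if it comes from a set of continuous functions on $\R^n$, polynomially bounded on $\R^n_{\ge0}$, which is closed under $g\mapsto g(a+\theta\,\cdot)$ for all $a\in\R^n$ and $\theta>0$. The orders named in the introduction are generated by such classes, and $\cFd(K)$ and $\cFcov$ are scale-free. For these classes we can allow any consumption, and also comparisons between different totals.

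\begin{thm}\label{thm:scale}
Let an irreducible nonlinear network propagate a scale-free class $\cF$ for all rate constants. Suppose that $\cF$ orders two distinct laws and contains a function that is not constant along $V$. Then there is a pointed cone $K_0$ with $V\subset K_0-K_0$ such that every $g\in\cF$ is $K_0$-increasing, \eqref{eq:ode} is $K_0$-monotone for all $k$, and the network propagates $\cFd(K_0)$ for all rate constants.

Moreover, an irreducible network propagates some informative scale-free class for all rate constants if and only if it is first-order or some cone proper in $V$ satisfies statement 1) of Theorem~\ref{thm:lift}.
\end{thm}
\begin{proof}
Let $K_0$ be the closure of $m(\cC_0)$. Take $g\in\cF$, and let $\tilde g$ be its convolution with a smooth, compactly supported probability density. For $c\in\cC_0$ we have $\langle c,\tilde g(a+\theta\,\cdot)\rangle\ge0$. Divide by $\theta$ and let $\theta\to0$. Since $\bar c=0$, dominated convergence gives $m(c)^T\nabla\tilde g(a)\ge0$ for all $a$. Hence $\tilde g$, and in the limit $g$, is $K_0$-increasing. In particular $V\not\subset K_0$, as otherwise all of $\cF$ would be constant along $V$. Proposition~\ref{prop:means} and Lemma~\ref{lem:sub} give the monotonicity and the stated properties of $K_0$.

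If $x'-x\in K_0$, then $\delta_x\leF\delta_{x'}$. These laws remain ordered, so $\Exp_{x'}X_t-\Exp_xX_t\in K_0$. This is statement 4) of Theorem~\ref{thm:lift}, and so $\cFd(K_0)$ is propagated.

If $\cF$ is informative, the same argument applies to the cone $K\subset K_0$ of Theorem~\ref{thm:main}, because $\delta_x$ and $\delta_{x'}$ are balanced when $x'-x\in K$. So $K$ satisfies statement 1) of Theorem~\ref{thm:lift}. The converse follows from Theorem~\ref{thm:lift} and from the properties of $\cFcov$ and $\cFd(K)$ established in the proof of Theorem~\ref{thm:class}.
\end{proof}

\subsection{Arbitrary Test Functions in Open Reactors}
A network is \emph{fully open} if it contains $\varnothing\to X_i$ and $X_i\to\varnothing$ for every $i$. Inflows and outflows can then take the place of translations and scalings. The proof uses the Poisson transform of~\cite{GC}.

\begin{thm}\label{thm:open}
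Consider a fully open, irreducible, nonlinear network. Let $\cF$ be any set of polynomially bounded functions on $\N^n$ that contains a nonconstant function and orders two distinct laws. If the network propagates $\cF$ for all rate constants, then there is an orthant $K$ such that~\eqref{eq:ode} is $K$-monotone for all $k$. Under unit consumption, the network then also propagates $\cFd(K)$ for all rate constants.
\end{thm}
\begin{proof}
Take $N=1$. Define $\cC_0$ as before, and let $K$ be the closure of $m(\cC_0)$. As in Proposition~\ref{prop:means}, the space of polynomials annihilated by $\cC_0$ is invariant under all $L_r$. The operators $\Delta_{e_i}$ are now among the $L_r$. So Lemma~\ref{lem:closure} applies, and $K\neq\{0\}$.

Let $\cG$ be the set of polynomially bounded functions $g$ on $\N^n$ with $\langle c,g\rangle\ge0$ for all $c\in\cC_0$. It contains $\cF$, it is invariant under every $P_t$, and its linear members are given by the vectors in $K^*$. For $\xi\gg0$, let $\Pi_\xi$ have independent Poisson coordinates with means $\xi_i$, and put $\hat g(\xi)=\Exp g(\Pi_\xi)$. We claim that
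\begin{equation}\label{eq:grad}
\nabla\hat g(\xi)\in K^*\qquad\text{for all }g\in\cG,\ \xi\gg0 .
\end{equation}
Running only the inflows shows that $h(x)=\Exp g(x+\Pi_\xi)$ is in $\cG$. Note that $h(e_i)-h(0)=\partial_i\hat g(\xi)$. Now run only the outflows, so that each molecule survives with probability $\varepsilon$. This turns $h$ into the function
\[
h(0)+\varepsilon\,x^T\nabla\hat g(\xi)+O\bigl(\varepsilon^2(1+|x|)^\kappa\bigr)\in\cG
\]
for some $\kappa$. Pairing with $c\in\cC_0$, dividing by $\varepsilon$ and letting $\varepsilon\to0$ proves~\eqref{eq:grad}.

A nonconstant $g$ has a nonconstant transform, so $K^*\ne\{0\}$ and $K\ne\R^n$. Next, let $\ell\in K^*$ and apply~\eqref{eq:grad} to $g(x)=\Exp_x\ell^TX_t$. Dynkin's formula and the identity $\hat v_r(\xi)=\xi^{y_r}$ give
\[
\ell+tJ(\xi)^T\ell+O(t^2)\in K^* .
\]
This implies the Kamke condition, so~\eqref{eq:ode} is $K$-monotone for all $k$. Here $V=\R^n$, so $K$ is proper in $\R^n$ by Lemma~\ref{lem:sub}. By~\eqref{eq:tau} for the outflows, $K$ is invariant under all coordinate projections. A proper cone with this property is an orthant. The last claim follows from Theorem~\ref{thm:lift}.
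\end{proof}

The reaction $X_1+X_2\to X_3$ has $J_{21}<0$, $J_{31}>0$ and $J_{32}>0$. No orthant is compatible with these three signs. Hence a fully open irreducible network that contains this reaction has no set of test functions as in Theorem~\ref{thm:open} that is propagated for all rate constants. The simplest case is $X_1+X_2\rightleftharpoons X_3$ with inflows and outflows.

\section{Conclusion and Discussion}

For irreducible mass-action networks with unit consumption that satisfy~\eqref{eq:mass}, we have determined when the master equation propagates an informative translation-invariant order for all rate constants. This happens exactly when the network is first-order, or when its rate equation is monotone for all rate constants with respect to a cone proper in $V$. In the second case the order can be taken to hold pathwise. For nonlinear networks, the search for a class of test functions thus reduces to the finite-dimensional search for a cone satisfying~\eqref{eq:tau}, for which procedures such as~\cite{Duvall} are available.

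The results classify networks and not orders, so a monotone network may propagate other classes besides the increasing ones. Without unit consumption we have an exact criterion only for scale-free classes. For other informative classes we have only the necessary condition of Theorem~\ref{thm:main}, which Example~\ref{ex:dimer} shows is not sufficient. The necessary conditions for general classes do not cover reducible networks or a single fixed vector of rate constants. They cover orders that are not translation invariant only when the network is fully open.

\end{document}
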